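# A SHORT PROOF OF ASYMPTOTIC EFFICIENCY FOR CONVEXLY STRUCTURED SCATTER ESTIMATION UNDER T-DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mériaux, Ren, El Korso, Breloy and Forster estimate a structured scatter matrix by fitting the structure to the unstructured maximum likelihood estimate. This paper gives a short proof of their main theorem: the rescaled error converges in distribution to a centered Gaussian vector whose covariance is the inverse Fisher information. The setting is theirs. The data are i.i.d., centered and complex t-distributed with known degree of freedom $d>0$, the structure is a convex set with a bijective differentiable parameterization, and the information at the true parameter is nonsingular. The proof works directly on the fixed point equation and assumes no asymptotic result on M-estimators.

***Index Terms*—** Structured scatter matrix, t-distribution, Cramér-Rao bound, monotone fixed point map, least squares.

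## 1. INTRODUCTION

The t-distribution is a standard model for heavy-tailed signals, and its scatter matrix often has a known structure, such as the Toeplitz one. Maximizing the likelihood over that structure is a non-convex problem. Mériaux *et al.* [1] avoid it by projecting the unstructured Maximum Likelihood (ML) estimate onto the structure in the estimated Fisher metric. Their main result [1, Theorem 2] is that the limit law of this estimator attains the Cramér-Rao Bound (CRB).

We reprove this result, under the assumptions recalled in Section 3.3, from three observations.

1. The fixed point map is monotone, so its values at two multiples of the identity trap all of its fixed points. This gives consistency.
2. Once the data are mapped into the unit ball, the expansion $1/(1-x)=1+x+O(x^2)$ turns the fixed point equation into "information × error ≈ average score".
3. By Pythagoras' theorem, the projection preserves this relation along the structure.

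The error is then, to first order, an average of bounded i.i.d. vectors.

Section 2 compares the argument with earlier ones. Sections 3 and 4 define the model and the estimator, and Section 5 proves the theorems. Section 6 gives examples that delimit the statement.

Throughout, $\mathbb H$ is the real vector space of $m\times m$ Hermitian matrices, $\preceq$ and $\prec$ denote the Loewner order, and $\|\cdot\|$ is the Euclidean or Frobenius norm. True values carry the subscript "e". We set $c=d+m$.

## 2. RELATION TO PRIOR WORK

The proof in [1] imports the consistency and the complex Gaussian limit of the unstructured estimate from [2, 3], which build on Maronna's theory [4]. It takes the Fisher Information Matrix (FIM) from [5]. It then expands the gradient of the criterion, evaluates a sandwich covariance made of Kronecker products, and applies a complex delta method. The estimator and its analysis are extended to possibly misspecified elliptical models in [6].

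For real data, the unstructured estimate is also analyzed in [7, 8], through the differentiability of scatter functionals. The recent matrix-variate treatment [9] uses three lemmas to confine it to a compact set before proving consistency. For linear structures, [10] represents solutions of estimating equations asymptotically as projections, taking their consistency as a hypothesis.

The present proof uses none of these results. It never computes the limiting covariance or pseudo-covariance of the unstructured estimate. It needs no uniform law of large numbers and no second derivative of the parameterization. The strong law and the central limit theorem are applied only to bounded i.i.d. variables.

The individual devices are not new. Monotone iteration and extreme eigenvalue comparisons serve in [4, 9, 11, 12] to study existence, uniqueness and algorithms. An extremal argument of the same kind yields large-dimensional limits in [13]. Comparing a minimizer with that of a linearized least squares problem is the method of Pakes and Pollard [14], and condition (7) below is of the type used by Birch [15]. Our contribution is to combine them into a direct proof covering both estimation steps.

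## 3. BACKGROUND AND PROBLEM SETUP

### 3.1. The complex t-distribution

For $d>0$ and $\mathbf R\succ\mathbf 0$, the law $\mathbb Ct_{m,d}(\mathbf 0,\mathbf R)$ on $\mathbb C^m$ has log-density

$$\log p(\mathbf y;\mathbf R)=\text{const}-\log|\mathbf R|-c\log\left(d+\mathbf y^H\mathbf R^{-1}\mathbf y\right).\tag{1}$$

Equivalently, $\mathbf y=\sqrt{d/g}\,\mathbf R^{1/2}\mathbf z$ with independent $g\sim\mathrm{Gamma}(d,1)$ and $\mathbf z\sim\mathbb C\mathcal N(\mathbf 0,\mathbf I)$. We work with

$$\mathbf u=\frac{\mathbf y}{\sqrt{d+\|\mathbf y\|^2}},\qquad \|\mathbf u\|<1 .$$

**Lemma 1.** If $\mathbf R=\mathbf I$, then for all $\mathbf A\in\mathbb H$,

$$\mathbb E\left[c\,\mathbf u\mathbf u^H\right]=\mathbf I,\qquad \mathbb E\left[c\,(\mathbf u^H\mathbf A\mathbf u)\,\mathbf u\mathbf u^H\right]=\frac{\mathbf A+\mathrm{Tr}(\mathbf A)\mathbf I}{c+1}.\tag{2}$$

*Proof.* We have $\mathbf z=\sqrt T\,\mathbf u$ with $T=g+\|\mathbf z\|^2\sim\mathrm{Gamma}(c,1)$. By the beta-gamma property, $T$ is independent of $\|\mathbf u\|^2=\|\mathbf z\|^2/T$. The direction of $\mathbf z$ is independent of this pair, so $T$ is independent of $\mathbf u$. Now divide the Gaussian moments $\mathbb E[\mathbf z\mathbf z^H]=\mathbf I$ and $\mathbb E[(\mathbf z^H\mathbf A\mathbf z)\mathbf z\mathbf z^H]=\mathbf A+\mathrm{Tr}(\mathbf A)\mathbf I$ by $\mathbb E[T]=c$ and $\mathbb E[T^2]=c(c+1)$, respectively. ∎

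### 3.2. Fisher information

For $\mathbf A,\mathbf B\in\mathbb H$, let

$$\langle\mathbf A,\mathbf B\rangle_{\mathbf R}=\frac{c\,\mathrm{Tr}(\mathbf R^{-1}\mathbf A\mathbf R^{-1}\mathbf B)-\mathrm{Tr}(\mathbf R^{-1}\mathbf A)\,\mathrm{Tr}(\mathbf R^{-1}\mathbf B)}{c+1}.\tag{3}$$

This is an inner product, because $c>m$ and $(\mathrm{Tr}\,\mathbf X)^2\le m\,\mathrm{Tr}(\mathbf X^2)$ for $\mathbf X=\mathbf R^{-1/2}\mathbf A\mathbf R^{-1/2}$. Its norm is written $\|\cdot\|_{\mathbf R}$. At $\mathbf R=\mathbf I$, Lemma 1 gives

$$\langle\mathbf A,\mathbf B\rangle_{\mathbf I}=\mathrm{Tr}\big(\mathbf A\,\mathcal F(\mathbf B)\big),\qquad \mathcal F(\mathbf B):=\mathbf B-\mathbb E\left[c\,(\mathbf u^H\mathbf B\mathbf u)\,\mathbf u\mathbf u^H\right].\tag{4}$$

In particular, $\mathcal F$ is invertible on $\mathbb H$.

The score at $\mathbf I$ in the direction $\mathbf A$, that is, the directional derivative of (1), equals

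$$\mathrm{Tr}\big(\mathbf A\,(c\,\mathbf u\mathbf u^H-\mathbf I)\big).\tag{5}$$

By (2), it is centered, and the scores in the directions $\mathbf A$ and $\mathbf B$ have covariance

$$\frac{c}{c+1}\big(\mathrm{Tr}(\mathbf A\mathbf B)+\mathrm{Tr}\,\mathbf A\,\mathrm{Tr}\,\mathbf B\big)-\mathrm{Tr}\,\mathbf A\,\mathrm{Tr}\,\mathbf B=\langle\mathbf A,\mathbf B\rangle_{\mathbf I}.$$

The change of variable $\mathbf y\mapsto\mathbf R^{-1/2}\mathbf y$ shows that (3) is the covariance of the scores at every $\mathbf R$.

### 3.3. Problem setup

The observations $\mathbf y_1,\mathbf y_2,\dots$ are i.i.d. with law $\mathbb Ct_{m,d}(\mathbf 0,\mathbf R_{\mathrm e})$, where $d>0$ is known and $\mathbf R_{\mathrm e}=\mathbf R(\boldsymbol\mu_{\mathrm e})$. We assume the following.

- **(A1)** The map $\boldsymbol\mu\mapsto\mathbf R(\boldsymbol\mu)$ is a differentiable bijection from an open set $\Theta\subseteq\mathbb R^P$ onto a convex set $\mathscr S$ of Hermitian positive-definite matrices.
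- **(A2)** Its differential at $\boldsymbol\mu_{\mathrm e}$, written $\mathcal D\mathbf x=\sum_kx_k\mathbf D_k$, is injective.

With $\Theta=\mathbb R^P$, (A1) is the one-to-one parameterization of [1]; Section 6.2 discusses maps that are not onto. The score vector $\mathbf s_n=\nabla_{\boldsymbol\mu}\log p(\mathbf y_n;\mathbf R(\boldsymbol\mu))|_{\boldsymbol\mu_{\mathrm e}}$ is centered, and its covariance is the FIM

$$[\mathbf F]_{k\ell}=\langle\mathbf D_k,\mathbf D_\ell\rangle_{\mathbf R_{\mathrm e}}.\tag{6}$$

Thus (A2) says exactly that $\mathbf{CRB}=(N\mathbf F)^{-1}$ exists. In the notation of [1], with $\mathbf r=\mathrm{vec}(\mathbf R)$, equation (6) reads

$$\mathbf F=\frac1{c+1}\frac{\partial\mathbf r}{\partial\boldsymbol\mu}^{H}\mathbf Y_{\mathrm e}\frac{\partial\mathbf r}{\partial\boldsymbol\mu},\qquad \mathbf Y_{\mathrm e}=c\,(\mathbf R_{\mathrm e}^T\otimes\mathbf R_{\mathrm e})^{-1}-\mathrm{vec}(\mathbf R_{\mathrm e}^{-1})\,\mathrm{vec}(\mathbf R_{\mathrm e}^{-1})^H .$$

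The next property is used tacitly in [1] and is obvious for affine parameterizations. We check that it is never an extra assumption.

**Lemma 2.** Under (A1) and (A2), for every sequence $(\boldsymbol\mu_j)$ in $\Theta$,

$$\mathbf R(\boldsymbol\mu_j)\to\mathbf R_{\mathrm e}\quad\Longrightarrow\quad\boldsymbol\mu_j\to\boldsymbol\mu_{\mathrm e}.\tag{7}$$

*Proof.* Identify the affine hull of $\mathscr S$ with $\mathbb R^q$. Then $q\ge P$ by (A2), and $\mathscr S$ has nonempty interior by convexity. If $q>P$, a differentiable image of an open subset of $\mathbb R^P$ is Lebesgue null in $\mathbb R^q$ [16, Lemma 7.25]. Hence $q=P$. By invariance of domain [17, Theorem 2B.3], a continuous injection from an open subset of $\mathbb R^P$ into $\mathbb R^P$ is open, so its inverse is continuous. ∎

## 4. THE TWO-STEP ALGORITHM

### 4.1. Step 1: unstructured estimate

The matrix $\widehat{\mathbf R}$ is a positive-definite solution of the likelihood equation

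$$\widehat{\mathbf R}=\mathcal H_N(\widehat{\mathbf R}),\qquad\mathcal H_N(\mathbf R)=\frac cN\sum_{n=1}^N\frac{\mathbf y_n\mathbf y_n^H}{d+\mathbf y_n^H\mathbf R^{-1}\mathbf y_n}.\tag{8}$$

The solution is known to be unique [2, 11], but Section 5 applies to any measurable choice of it.

### 4.2. Step 2: structured fit

The estimate $\widehat{\boldsymbol\mu}$ minimizes over $\Theta$ the function

$$\mathcal J(\boldsymbol\mu)=\big\|\widehat{\mathbf R}-\mathbf R(\boldsymbol\mu)\big\|^2_{\widehat{\mathbf R}},\tag{9}$$

which is the criterion of [1, Eq. (8)] divided by $c+1$. If either step has no solution, $\widehat{\boldsymbol\mu}$ is given a fixed value in $\Theta$. The dependence of the estimates on $N$ is left implicit.

## 5. ASYMPTOTIC PERFORMANCE

Replace $\mathbf y_n$ by $\mathbf R_{\mathrm e}^{-1/2}\mathbf y_n$ and every scatter matrix $\mathbf R$ by $\mathbf R_{\mathrm e}^{-1/2}\mathbf R\mathbf R_{\mathrm e}^{-1/2}$. This preserves the assumptions and (8), and leaves $\mathcal J$, $\mathbf s_n$ and $\mathbf F$ unchanged. Both proofs therefore take $\mathbf R_{\mathrm e}=\mathbf I$. We write

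$$\boldsymbol\Delta=\widehat{\mathbf R}-\mathbf I,\qquad\varepsilon=\|\boldsymbol\Delta\|,\qquad\boldsymbol\delta=\widehat{\boldsymbol\mu}-\boldsymbol\mu_{\mathrm e}.$$

The symbols $O$ and $o$ refer to $N\to\infty$ along almost every fixed sequence of observations.

**Theorem 1.** Assume (A1) and (A2). Almost surely, for all large $N$, equation (8) has a solution and (9) has a unique minimizer. Moreover, $\widehat{\mathbf R}\to\mathbf R_{\mathrm e}$, $\widehat{\boldsymbol\mu}\to\boldsymbol\mu_{\mathrm e}$ and $\mathbf R(\widehat{\boldsymbol\mu})\to\mathbf R_{\mathrm e}$ almost surely.

*Proof. Step 1.* The map $\mathcal H_N$ preserves the Loewner order, while

$$\mathbf M_N(t):=\frac{\mathcal H_N(t\mathbf I)}{t}=\frac cN\sum_{n=1}^N\frac{\mathbf y_n\mathbf y_n^H}{td+\|\mathbf y_n\|^2}$$

is nonincreasing in $t>0$. For each $t$, the strong law and the unitary invariance of the law of $\mathbf y_n$ give, almost surely,

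$$\mathbf M_N(t)\to\phi(t)\mathbf I,\qquad\phi(t)=\frac cm\,\mathbb E\left[\frac{\|\mathbf y_1\|^2}{td+\|\mathbf y_1\|^2}\right].$$

The function $\phi$ is strictly decreasing, and $\phi(1)=1$ by (2). Fix $0<a<1<b$. Then, for all large $N$,

$$\mathbf M_N(b)\prec\mathbf I\prec\mathbf M_N(a).$$

The iterates of $\mathcal H_N$ started at $a\mathbf I$ therefore increase and stay below $b\mathbf I$, so they converge to a solution of (8).

Let $\widehat{\mathbf R}$ be any solution, and let $\lambda$ be its largest eigenvalue. If $\lambda\ge b$, then

$$\widehat{\mathbf R}=\mathcal H_N(\widehat{\mathbf R})\preceq\mathcal H_N(\lambda\mathbf I)=\lambda\mathbf M_N(\lambda)\preceq\lambda\mathbf M_N(b)\prec\lambda\mathbf I,$$

which is impossible. The reversed chain excludes a smallest eigenvalue $\lambda\le a$. Thus $a\mathbf I\prec\widehat{\mathbf R}\prec b\mathbf I$ for all large $N$. Letting $a,b\to1$ through rational values gives $\widehat{\mathbf R}\to\mathbf I$.

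*Step 2.* It follows that, for large $N$, the norms $\|\cdot\|_{\widehat{\mathbf R}}$ are uniformly equivalent to $\|\cdot\|$. By the triangle inequality, every $\boldsymbol\mu$ with $\mathcal J(\boldsymbol\mu)\le\mathcal J(\boldsymbol\mu_{\mathrm e})$ satisfies

$$\|\mathbf R(\boldsymbol\mu)-\mathbf I\|_{\widehat{\mathbf R}}\le2\|\boldsymbol\Delta\|_{\widehat{\mathbf R}}=O(\varepsilon).\tag{10}$$

By (7), any given closed ball in $\Theta$ centered at $\boldsymbol\mu_{\mathrm e}$ eventually contains all such $\boldsymbol\mu$. Hence the continuous function $\mathcal J$ attains its minimum, $\widehat{\boldsymbol\mu}\to\boldsymbol\mu_{\mathrm e}$, and $\mathbf R(\widehat{\boldsymbol\mu})\to\mathbf I$. The minimizer is unique because the convex set $\mathscr S$ has at most one point nearest to $\widehat{\mathbf R}$ and the parameterization is injective. ∎

**Theorem 2** ([1, Theorem 2]). Assume (A1) and (A2). For every $d>0$,

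$$\sqrt N\,(\widehat{\boldsymbol\mu}-\boldsymbol\mu_{\mathrm e})=\mathbf F^{-1}\frac1{\sqrt N}\sum_{n=1}^N\mathbf s_n+o_{\mathcal P}(1)\ \xrightarrow{d}\ \mathcal N(\mathbf 0,\mathbf F^{-1}),\tag{11}$$

where $o_{\mathcal P}(1)$ tends to zero in probability. In this sense, $\widehat{\boldsymbol\mu}$ is asymptotically Gaussian, unbiased and efficient.

The limiting covariance is $\mathbf F^{-1}=N\,\mathbf{CRB}$. The display in [1] keeps the factor $1/N$ inside the limit law, which is a slip of normalization.

*Proof. Step 1.* Let $\mathbf S=\frac cN\sum_n\mathbf u_n\mathbf u_n^H-\mathbf I$. Dividing each numerator and denominator in (8) by $d+\|\mathbf y_n\|^2$ gives

$$\mathbf I+\boldsymbol\Delta=\frac cN\sum_{n=1}^N\frac{\mathbf u_n\mathbf u_n^H}{1-\mathbf u_n^H(\mathbf I-\widehat{\mathbf R}^{-1})\mathbf u_n}.$$

By Theorem 1, $\varepsilon\to0$, so $\mathbf I-\widehat{\mathbf R}^{-1}=\boldsymbol\Delta+O(\varepsilon^2)$. Since $\|\mathbf u_n\|<1$, the reciprocal of the denominator is $1+\mathbf u_n^H\boldsymbol\Delta\mathbf u_n+O(\varepsilon^2)$, uniformly in $n$. Therefore

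$$\boldsymbol\Delta-\frac cN\sum_{n=1}^N(\mathbf u_n^H\boldsymbol\Delta\mathbf u_n)\,\mathbf u_n\mathbf u_n^H=\mathbf S+O(\varepsilon^2).$$

The left side is the empirical version of the linear map $\mathcal F$ in (4), evaluated at $\boldsymbol\Delta$. By the strong law on a basis of $\mathbb H$, this empirical map converges to $\mathcal F$ in operator norm. Hence

$$\mathcal F(\boldsymbol\Delta)=\mathbf S+o(\varepsilon).\tag{12}$$

As $\mathcal F$ is invertible, this also gives $\varepsilon=O(\|\mathbf S\|)$.

*Step 2.* Differentiability at $\boldsymbol\mu_{\mathrm e}$ and (10) give $\mathcal D\boldsymbol\delta+o(\|\boldsymbol\delta\|)=O(\varepsilon)$, so $\boldsymbol\delta=O(\varepsilon)$ by (A2). Let $\mathcal D\mathbf h$ be the $\langle\cdot,\cdot\rangle_{\widehat{\mathbf R}}$-orthogonal projection of $\boldsymbol\Delta$ onto the range of $\mathcal D$. Then $\mathbf h=O(\varepsilon)$ and

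$$\langle\mathbf D_k,\mathcal D\mathbf h\rangle_{\widehat{\mathbf R}}=\langle\mathbf D_k,\boldsymbol\Delta\rangle_{\widehat{\mathbf R}},\qquad k=1,\dots,P.\tag{13}$$

For both $\mathbf x=\boldsymbol\delta$ and $\mathbf x=\mathbf h$, we have $\mathbf R(\boldsymbol\mu_{\mathrm e}+\mathbf x)=\mathbf I+\mathcal D\mathbf x+o(\varepsilon)$. Pythagoras' theorem then yields

$$\begin{aligned}\|\mathcal D(\boldsymbol\delta-\mathbf h)\|^2_{\widehat{\mathbf R}}&=\|\boldsymbol\Delta-\mathcal D\boldsymbol\delta\|^2_{\widehat{\mathbf R}}-\|\boldsymbol\Delta-\mathcal D\mathbf h\|^2_{\widehat{\mathbf R}}\\&=\mathcal J(\widehat{\boldsymbol\mu})-\mathcal J(\boldsymbol\mu_{\mathrm e}+\mathbf h)+o(\varepsilon^2).\end{aligned}$$

Since $\widehat{\boldsymbol\mu}$ minimizes $\mathcal J$, we obtain $\boldsymbol\delta=\mathbf h+o(\varepsilon)$. Replacing $\mathbf h$ by $\boldsymbol\delta$ and $\langle\cdot,\cdot\rangle_{\widehat{\mathbf R}}$ by $\langle\cdot,\cdot\rangle_{\mathbf I}$ thus changes each side of (13) by $o(\varepsilon)$. By (6), (4) and (12),

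$$[\mathbf F\boldsymbol\delta]_k=\mathrm{Tr}\big(\mathbf D_k\mathcal F(\boldsymbol\Delta)\big)+o(\varepsilon)=\mathrm{Tr}(\mathbf D_k\mathbf S)+o(\|\mathbf S\|).$$

By (5), this is

$$\mathbf F\boldsymbol\delta=\frac1N\sum_{n=1}^N\mathbf s_n+o(\|\mathbf S\|).$$

The matrix $\mathbf S$ is an average of bounded centered i.i.d. terms, so $\sqrt N\|\mathbf S\|$ is bounded in probability. This proves the equality in (11). The $\mathbf s_n$ are i.i.d. and centered with covariance $\mathbf F$, so the central limit theorem and Slutsky's lemma give the limit. ∎

## 6. EXAMPLES

### 6.1. Toeplitz structure

Let $\mathbf D_1,\dots,\mathbf D_{2m-1}$ be a real basis of the Hermitian Toeplitz matrices. Set $\mathbf R(\boldsymbol\mu)=\sum_k\mu_k\mathbf D_k$ and $\Theta=\{\boldsymbol\mu:\mathbf R(\boldsymbol\mu)\succ\mathbf 0\}$. Then (A1), (A2) and (7) are immediate. Theorem 2 therefore covers the model simulated in [1], without using Lemma 2.

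### 6.2. Parameterizations with a non-convex image

Convexity was used only for (7) and for the uniqueness of the minimizer. All the other conclusions hold for any differentiable parameterization satisfying (A2) and (7), with any measurable choice of minimizer.

An injection into a convex set is not enough by itself. Take $m=2$, $\mu_{\mathrm e}=0$ and

$$\mathbf R(\mu)=\mathbf I+\frac{\mathrm{diag}(\mu,\mu^3)}{1+\mu^4},\qquad\mu\in\mathbb R .$$

This map is smooth, injective, positive-definite valued, and satisfies (A2). Exchanging the two coordinates of the data preserves their law, fixes $\mathcal J(0)$, and turns $\mathcal J(\mu)$ into $\mathcal J(1/\mu)$ for $\mu\ne0$. So the probability that $\mathcal J$ has a unique minimizer, lying in $0<|\mu|<1$, is at most $1/2$. The conclusions of Theorems 1 and 2 would force it to tend to $1$. This is why "one-to-one" in [1] is read as a bijection onto $\mathscr S$.

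### 6.3. Meaning of unbiasedness and efficiency

As in the statement of [1, Theorem 2], these terms refer to the limit law. They cannot be upgraded to convergence of moments under the same assumptions.

Take $m=P=1$, $\mathscr S=(0,\infty)$, $R_{\mathrm e}=1$ and the parameter $\mu=e^R-1/R$, which ranges over $\mathbb R$. Then (A1) and (A2) hold, and $R(\widehat\mu)=\widehat R$. Equation (8) becomes

$$\frac1N\sum_{n=1}^N\frac{|y_n|^2}{d\widehat R+|y_n|^2}=\frac1{d+1},$$

which forces $\widehat R\ge\min_n|y_n|^2$. Hence $\Pr(\widehat R>t)\ge(1+t/d)^{-dN}$ for all $t>0$, and $\mathbb E|\widehat\mu|=\infty$ for every $N$.

## 7. CONCLUSION

Under (A1) and (A2), the efficient Gaussian limit of the estimator of [1] follows from a monotonicity argument, a first order expansion in bounded variables, and Pythagoras' theorem. One moment identity supplies both the linearized likelihood equation and the Fisher information, so no covariance formulas have to be matched. The same argument gives almost sure consistency and the eventual existence of the estimator.
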